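# What are the critical points of a generic bilevel program with convex lower level?

Claude

*Autonomous unpublished manuscript*

**Abstract** At a nondegenerate stationary point of a mathematical program with complementarity constraints (MPCC), the sublevel sets change by at most one cell. We determine the corresponding change for generic smooth bilevel programs in all dimensions. We assume a compact feasible set and a convex lower level problem whose constraints either satisfy Slater's condition or are, in the follower's variable, each strictly convex or linear with constant coefficients. One new kind of critical point appears. It attaches a cone over the join of a sphere with a union of facets of the follower's multiplier polytope. All artificial local minimizers of the MPCC reformulation are of this kind. With $n$ leader variables, the bases of the attached cones are, up to homotopy, exactly the subpolyhedra of the sphere $S^{n-1}$, and each occurs on an open set of linear problems. Consequently, for $n\ge5$ there are open sets of linear bilevel programs for which no nondegenerate MPCC with compact feasible set, of any size, reproduces the relative homology of the sublevel sets. Under Slater's condition we also show that the constant rank constraint qualification holds generically at local optimal solutions.

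**Keywords** Bilevel programming · Mathematical programs with complementarity constraints · Morse theory · Genericity · Local optimum

**Mathematics Subject Classification** 90C30 · 90C31 · 90C33 · 58E05

## 1 Introduction

In a bilevel program a leader announces a decision $x\in\mathbb R^n$, and a follower answers with a point $y\in\mathbb R^m$ of the set

$$\Psi(x):=\operatorname*{Argmin}_y\{f(x,y):g(x,y)\le0\}.\tag{1.1}$$

The optimistic leader solves

$$\min_{x,y}\{F(x,y):G(x,y)\le0,\ y\in\Psi(x)\}.\tag{1.2}$$

The functions $F,f,g_1,\dots,g_p,G_1,\dots,G_q$ are of class $C^\infty$. We write $w=(x,y)$, denote the feasible set of (1.2) by $M$, and put $M^a:=\{w\in M:F(w)\le a\}$. Our hypothesis on the lower level is the following.

**Condition (C):** The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for all $x$, and at least one of the following holds.

- (C1) Problem (1.1) satisfies Slater's condition at every $x$ for which the system $G(x,y)\le0$, $g(x,y)\le0$ is solvable.
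- (C2) Each $g_i$ is either strictly convex in $y$ for all $x$, or of the form $\alpha_i^\top y+\beta_i(x)$.

Case (C2) contains all *linear* problems, meaning those with affine data, and does not require Slater's condition.

Put $v_0:=\nabla_yf$ and $v_i:=\nabla_yg_i$. The follower's Fritz John multipliers form the polytope

$$\Lambda(w):=\Big\{u\in\mathbb R^{1+p}_+:\ \sum_{i=0}^pu_i=1,\ \ \sum_{i=0}^pu_iv_i(w)=0,\ \ u_ig_i(w)=0\ (i\ge1)\Big\}.$$

Replacing (1.1) by its optimality conditions gives the MPCC

$$\min_{w,u}\{F(w):G(w)\le0,\ g(w)\le0,\ u\in\Lambda(w)\}.\tag{1.3}$$

Let $K$ be its feasible set, $K^a$ its sublevel sets, and $\pi(w,u):=w$. Under (C1) we always have $u_0>0$, and division by $u_0$ identifies (1.3) with the usual Karush–Kuhn–Tucker (KKT) reformulation.

Dempe and Dutta [7] showed that a local minimizer $(w,u)$ of the KKT reformulation can be *artificial*, that is, $w$ need not be a local optimal solution of (1.2). Optimality has to be tested at all multipliers, and the vertices suffice under the constant rank constraint qualification (CRCQ). They also showed that the linear independence constraint qualification (LICQ) can fail at a solution in a way that survives perturbation. See [3] for the same difficulty in other reformulations, and [10] for the restrictiveness of lower level regularity assumptions.

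This raises the question whether multiple multipliers merely spoil one reformulation, or whether typical bilevel programs have features that typical MPCCs lack. A comparison that does not depend on the formulation is provided by the topology of the sets $M^a$. Their changes record the local minimizers, the mountain passes between them, and saddle points of higher order.

For generic MPCCs these changes were determined by Jongen, Rückmann and Shikhman [11]: each C-stationary point attaches one cell. For generic bilevel programs, including nonconvex ones, Jongen and Shikhman [12] described the feasible set when $n=1$ and discussed the obstacles in higher dimensions. Allende and Still [2] studied (1.3) for generic data in all dimensions. They proved that MPCC-LICQ holds, but that solutions can remain degenerate when a certain multiplier vanishes. Their case distinction underlies our Definition 2.1. To our knowledge, the behaviour of the sets $M^a$ has not been determined.

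We determine it under (C) for compact $M$. Here *generic* means valid for Lebesgue almost all coefficient vectors $\theta$ in the perturbation

$$F+\theta_F^\top w,\qquad f+\theta_0^\top y,\qquad g_i+\theta_i^\top y+\tau_i,\qquad G_k+\tau_k'.\tag{1.4}$$

These perturbations preserve convexity, linearity and (C2). The answer is simplest at an artificial local minimizer. There the multipliers at which (1.3) is *not* locally optimal form a union $\Lambda^-$ of facets of $\Lambda(w)$, and $M^a$ acquires a cone over $\Lambda^-$. The set $\Lambda^-$ can have the homotopy type of any finite complex, even on an open set of problems.

Several ideas come from other versions of Morse theory. The attachment argument is Milnor's [14]. Splittings into a smooth and a singular factor occur in stratified Morse theory [9] and for continuous selections [1]. Nondegeneracy in [1] allows at most $n+1$ active selection functions, whereas here arbitrarily many pieces can meet already for $n=2$. For linear problems our formula reduces to the descending link of piecewise linear Morse theory [4]. Unions of facets of simple polytopes were used to produce torsion in [5].

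Section 2 describes the stationary points. The changes of the sublevel sets are found in Sect. 3, and local optimal solutions are treated in Sect. 4. Section 5 shows that our nondegeneracy assumption is generic. In Sect. 6 we find all types of critical points that occur and compare with MPCCs.

## 2 Stationary points

For $(w,u)\in K$ put

$$I:=\{i\ge1:g_i(w)=0\},\qquad J:=\{i\ge0:u_i>0\},\qquad A:=\{k:G_k(w)=0\}.$$

The *active constraints* are $g_i$ $(i\in I)$, $G_k$ $(k\in A)$, $u_i$ $(i\notin J)$, $\sum u_i-1$, and the $m$ components of $\sum u_iv_i$. *MPCC-LICQ* means that their gradients with respect to $(w,u)$ are linearly independent. The point is *stationary* if, for some multipliers of arbitrary signs, the function

$$\mathcal L:=F+\sum_{i\in I}\kappa_ig_i+\sum_{k\in A}\mu_kG_k+r^\top\sum_iu_iv_i-\sum_{i\notin J}\gamma_iu_i-\sigma\Big(\sum_iu_i-1\Big)$$

has zero gradient in $(w,u)$. In particular $r^\top v_i=\sigma$ for $i\in J$. Multiplying by $u_i$ and summing gives $\sigma=0$, and so

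$$r^\top v_i=0\quad(i\in J),\qquad \gamma_i=r^\top v_i\quad(i\notin J).\tag{2.1}$$

Under MPCC-LICQ the multipliers are unique.

**Definition 2.1** The bilevel program is *nondegenerate* if MPCC-LICQ holds on $K$ and each stationary point has one of the following types.

*Type I.* We have $r\ne0$. The multipliers $\mu_k$ $(k\in A)$, $\kappa_i$ and $\gamma_i$ $(i\in I\setminus J)$, and $\gamma_0$ (if $u_0=0$) are nonzero. The Hessian of $\mathcal L$ is nonsingular on the common kernel of the gradients of the active constraints.

*Type II.* We have $r=0$. All $\kappa_i$ $(i\in I)$ and $\mu_k$ $(k\in A)$ are nonzero. The Hessian of $F+\sum\kappa_ig_i+\sum\mu_kG_k$ is nonsingular on the common kernel in $\mathbb R^{n+m}$ of $\nabla g_i$ $(i\in I)$ and $\nabla G_k$ $(k\in A)$. Every point of $\Lambda(w)$ has at least $m+1$ positive components.

In both cases $\lambda$ denotes the number of negative eigenvalues of the restricted Hessian.

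Apart from the requirement $r\neq0$, type I is the usual nondegeneracy for an MPCC. In type II, all points of $\{w\}\times\Lambda(w)$ are stationary with the same $\kappa$ and $\mu$. A *stationary set* is a single point of type I or a whole fibre $\{w\}\times\Lambda(w)$ of type II. The value of $F$ on it is a *stationary value*.

We assign to each stationary set $S$ a space $L(S)$, its *link*. We use the convention $S^{-1}=\emptyset$ and write $*$ for the join, so that $\emptyset*Y=Y$.

For type I, suppose that all $\mu_k>0$, that $\gamma_0>0$ if $u_0=0$, and that $\kappa_i\gamma_i>0$ for all $i\in I\setminus J$. Then $L(S):=S^{\lambda+\ell-1}$, where $\ell$ counts the $i\in I\setminus J$ with $\kappa_i<0$. Otherwise $L(S)$ is a point.

For type II, put

$$N:=\{i\in I:\kappa_i<0\},\qquad \Lambda^-:=\bigcup_{i\in N}\{u\in\Lambda(w):u_i=0\}.$$

If some $\mu_k<0$, then $L(S)$ is a point. Otherwise

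$$L(S):=S^{\lambda-1}*\Lambda^-.\tag{2.2}$$

By the nerve theorem for finite unions of polytopes, $\Lambda^-$ is homotopy equivalent to the simplicial complex

$$\Sigma^-:=\{T\subseteq N:\text{ some }u\in\Lambda(w)\text{ vanishes on }T\}.\tag{2.3}$$

**Lemma 2.2** *Let MPCC-LICQ hold on $K$.*

(a) *If $(w,u)\in K$ and the maps $v_i$, $i\in J$, are constant, then their values span $\mathbb R^m$.*

(b) *Under (C), $\pi(K)=M$.*

*Proof* (a) Let $r$ be orthogonal to these vectors. Then the gradient of $r^\top\sum u_iv_i$ is a combination of the gradients of the $u_i$, $i\notin J$. MPCC-LICQ gives $r=0$.

(b) The Fritz John theorem gives $M\subseteq\pi(K)$. Let $(x,y,u)\in K$. If $u_0>0$, then $y\in\Psi(x)$ by convexity. If $u_0=0$, the convex function $\sum u_ig_i(x,\cdot)$ attains its minimum $0$ at $y$. Every feasible point $y'$ of (1.1) therefore also minimizes it, and $g_i(x,y')=0$ for $i\in J$. This is impossible under (C1). Under (C2) it forces $y'=y$, by strict convexity if some $g_i$ with $i\in J$ is strictly convex, and by (a) otherwise. So again $y\in\Psi(x)$. □

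The next lemma shows that the polytope of a type II point is stable. For $v=(v_i)_{i\in I\cup\{0\}}$ let

$$Q(v):=\Big\{u\in\mathbb R_+^{I\cup\{0\}}:\sum u_i=1,\ \sum u_iv_i=0\Big\}.$$

**Lemma 2.3** *Let $Q(\bar v)$ be nonempty, and let each of its points have at least $m+1$ positive components. Then $Q(\bar v)$ has dimension $|I|-m$ and contains a strictly positive point. For each $u\in Q(\bar v)$, the $\bar v_i$ with $u_i>0$ span $\mathbb R^m$. For $v$ near $\bar v$ there are support preserving homeomorphisms $h_v:Q(\bar v)\to Q(v)$ such that $h_v(u)$ is continuous in $(v,u)$.*

*Proof* The vectors $(\bar v_i,1)$ indexed by the support of a vertex are linearly independent. Hence there are exactly $m+1$ of them, and they form a basis of $\mathbb R^{m+1}$. Every support contains that of a vertex, which gives the spanning property. Near a vertex, the $|I|-m$ nonbasic variables can take any small nonnegative values. This gives the dimension and a strictly positive point.

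Each of these bases remains a basis with positive basic solution for $v$ near $\bar v$. Conversely, let $B$ be the support of a vertex of $Q(v^\nu)$ along a sequence $v^\nu\to\bar v$. Then $|B|\le m+1$, and a limit of these vertices is a point of $Q(\bar v)$ supported in $B$. So $B$ is the support of a vertex of $Q(\bar v)$.

Thus, near $\bar v$, the vertices of $Q(v)$ have fixed supports and move continuously. The faces correspond to the unions of these supports. Define $h_v$ by sending the average of the vertices of each face to the corresponding average, and by extending linearly over the barycentric subdivision. □

We use the following theorem of Smale [16] and Lacher [13] to remove the multipliers.

**Theorem V** *Let $Y$ be a compact, locally contractible subset of a Euclidean space. A continuous map of $Y$ onto a subset of a Euclidean space is a homotopy equivalence if all its fibres are convex.*

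**Lemma 2.4** *Let $S$ be a stationary set of a nondegenerate problem, with value $c$. There are a polytope $Q$ and a closed semialgebraic set $Z$ of triples $(\eta,\zeta,u)$, $u\in Q$, with the following properties.*

(a) *$Z$ contains $\{0\}\times\{0\}\times Q$ and is invariant under $(\eta,\zeta,u)\mapsto(t\eta,t'\zeta,u)$ for all $t,t'\ge0$.*

(b) *Some open neighborhood of $S$ in $K$ contains no other stationary point and is homeomorphic to $Z\cap\{|\eta|^2+|\zeta|^2<\rho\}$ for some $\rho>0$. In this chart $S=\{\eta=0,\zeta=0\}$ and*
$$F=c-|\eta|^2+|\zeta|^2.$$

(c) *$Z\cap\{|\eta|=1,\ \zeta=0\}$ is homotopy equivalent to $L(S)$.*

*Proof* We first recall the Morse lemma with corners. Let $F(s,\xi)$ be smooth near the origin. Suppose that there $F=c$, $\nabla_\xi F=0$, $\nabla^2_\xi F$ is nonsingular, and all $\partial F/\partial s_j\ne0$. Write $F=F(0,\xi)+\sum s_jF_j(s,\xi)$ with smooth $F_j$. Replace $s_j$ by $s_j|F_j|$ and apply the Morse lemma to $F(0,\cdot)$. This smooth change of coordinates preserves the sign of every $s_j$ and gives

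$$F=c+\sum_j\pm s_j+\sum_j\pm\xi_j^2,\tag{2.4}$$

where the sign in front of $s_j$ is that of $\partial F/\partial s_j(0)$. On $\{s\ge0\}$ we then replace $s_j$ by $\sqrt{s_j}$. We collect the coordinates with a minus sign in $\eta$ and the others in $\zeta$.

*Type I.* By MPCC-LICQ, the active constraints are part of a coordinate system. Near $S$, the set $K$ lies in the manifold

$$\sum u_i=1,\qquad\sum u_iv_i=0,\qquad g_i=0\ \ (i\in J\setminus\{0\}),\qquad u_i=0\ \ (i\notin I\cup\{0\}).$$

On this manifold let $s$ consist of $-G_k$ $(k\in A)$, the pairs $(-g_i,u_i)$ $(i\in I\setminus J)$, and $u_0$ if $0\notin J$. Complete these by coordinates $\xi$. Then $K$ is given by $s\ge0$ and complementarity within each pair. The partial derivatives of $F$ with respect to $s$ are $\mu_k,\kappa_i,\gamma_i,\gamma_0$. So (2.4) applies. It shows that $S$ is an isolated stationary point and gives (a) and (b), with $Q$ a point.

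The cone $Z\cap\{\zeta=0\}$ is a product of the following factors:

- $\mathbb R^\lambda$;
- a union of two half-axes, which is a copy of $\mathbb R$, for each pair with two negative multipliers;
- a half-line for each pair with multipliers of opposite signs, and for each negative $\mu_k$ or $\gamma_0$.

Its unit sphere is contractible if a half-line occurs, and is $S^{\lambda+\ell-1}$ otherwise. This proves (c).

*Type II.* Let $S=\{\bar w\}\times\Lambda(\bar w)$ and $Q:=\Lambda(\bar w)$. In $\mathbb R^{n+m}$, let $s$ consist of $-g_i$ $(i\in I)$ and $-G_k$ $(k\in A)$, complete these by coordinates $\xi$, and apply (2.4). Over a small neighborhood of $\bar w$, the set $K$ is given by

$$s\ge0,\qquad u\in Q(v(w)),\qquad s_iu_i=0\quad(i\in I).$$

By Lemma 2.3 and compactness of $Q$, the map $(w,u)\mapsto(w,h_{v(w)}(u))$ is a homeomorphism onto its image. It allows us to replace $Q(v(w))$ by the fixed polytope $Q$. This gives the chart and (a).

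At a stationary point near $S$, the vectors $v_i$ with $u_i>0$ span $\mathbb R^m$, so $r=0$ by (2.1). Then $\nabla F$ is a combination of the gradients of those $s_j$ that vanish at the point, and (2.4) forces $w=\bar w$. This proves (b).

Finally, forget $u$ in $Z\cap\{|\eta|=1,\zeta=0\}$. The fibres are faces of $Q$, so this map is a homotopy equivalence by Theorem V. Its image is the unit sphere of

$$\mathbb R^\lambda\times\mathbb R_+^{j}\times\{s\in\mathbb R^N_+:\operatorname{supp}s\in\Sigma^-\},$$

where $j$ is the number of negative $\mu_k$. This unit sphere is contractible if $j>0$, and is $S^{\lambda-1}*\Sigma^-$ if $j=0$. □

## 3 Global structure of a bilevel program

We write $CL$ for the cone over a space $L$. The cone over the empty set is a point.

**Theorem 3.1** *Let the bilevel program be nondegenerate, let (C) hold, and let $M$ be compact. Then there are finitely many stationary sets, and the following statements hold.*

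(a) *If $[a,b]$ contains no stationary value, the inclusion $M^a\subseteq M^b$ is a homotopy equivalence.*

(b) *Let $S_1,\dots,S_l$ be the stationary sets with value $c$, and let $\delta>0$ be small. There are attaching maps $L(S_j)\to M^{c-\delta}$ such that the inclusion $M^{c-\delta}\subseteq M^{c+\delta}$ extends to a homotopy equivalence*

$$M^{c-\delta}\cup CL(S_1)\cup\dots\cup CL(S_l)\longrightarrow M^{c+\delta}.$$

*In particular, with integer coefficients and $\tilde H_{-1}(\emptyset)=\mathbb Z$,*

$$H_k(M^{c+\delta},M^{c-\delta})\cong\bigoplus_j\tilde H_{k-1}(L(S_j)).\tag{3.1}$$

The set $M$ may have many singular points besides the stationary ones. We avoid classifying them by carrying out all deformations in $K$. As in nonsmooth critical point theory [6], we compose local deformations.

Let $\Phi$ be continuous on the compact set $K$. Call $z\in K$ *movable* if there is a homotopy $h_t:K\to K$, $0\le t\le1$, with $h_0=\mathrm{id}$ and $h_1(z)\ne z$, such that $\Phi(h_t(z'))<\Phi(z')$ whenever $h_t(z')\ne z'$.

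**Lemma 3.2** *If all points of $\Phi^{-1}([a,b])$ are movable, then the inclusion $\{\Phi\le a\}\subseteq\{\Phi\le b\}$ is a homotopy equivalence.*

*Proof* The points moved by a map $h_1$ form an open set. Cover $\Phi^{-1}([a,b])$ by finitely many such sets, and let $H_t$ be the composition of the corresponding homotopies. It never increases $\Phi$. The map $H_1$ strictly decreases $\Phi$ on $\Phi^{-1}([a,b])$, and by compactness it does so by at least a fixed amount. A sufficiently high iterate of $H_t$ therefore preserves both sublevel sets and, at $t=1$, maps the larger into the smaller. □

*Proof of Theorem 3.1* By Lemma 2.2, $K$ is compact and $\pi(K^a)=M^a$. At a nonstationary point, $F$ and the active constraints are part of a coordinate system. This has three consequences.

First, the nonstationary points form an open subset of $K$. The stationary sets are isolated by Lemma 2.4, so there are finitely many.

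Second, a nonstationary point is movable for $F$, by a homotopy with arbitrarily small support. Indeed, multiply the coordinate vector field $-\partial/\partial F$ by a nonnegative cutoff function. Its flow preserves the values of the active constraints, and hence preserves $K$.

Third, if $a$ is not a stationary value, then $K^a$ is locally a finite union of orthants and so is locally contractible. Theorem V gives:

$$\pi:K^a\to M^a\text{ is a homotopy equivalence.}\tag{3.2}$$

Statement (a) follows from Lemma 3.2 and (3.2).

For (b), take disjoint charts around the $S_j$ as in Lemma 2.4. Let $2\delta<\rho$ in each chart, and let $c$ be the only stationary value in $[c-\delta,c+\delta]$. Define

$$\Phi:=F-\tfrac34\max\{0,\ 2\delta-|\eta|^2-2|\zeta|^2\}$$

in the charts, and $\Phi:=F$ elsewhere. Where $\Phi\ne F$ we have $\Phi<F\le c+\delta$. Hence $\{\Phi\le c+\delta\}=K^{c+\delta}$. On each $S_j$ we have $\Phi=c-\frac32\delta$.

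In a chart, $\Phi$ is strictly decreasing in $|\eta|$ and strictly increasing in $|\zeta|$. Every point of the chart outside $S_j$ is therefore movable for $\Phi$, by

$$(\eta,\zeta,u)\mapsto\big((1+t\chi)\eta,\ (1-t\chi)\zeta,\ u\big)$$

with a small nonnegative cutoff function $\chi$. Nonstationary points outside the charts are movable as before. By Lemma 3.2, the inclusion $\{\Phi\le c-\delta\}\subseteq K^{c+\delta}$ is a homotopy equivalence.

In the $j$th chart put

$$W_j:=\{\zeta=0,\ |\eta|^2\le\delta\},\qquad W_j':=W_j\cap K^{c-\delta}=\{\zeta=0,\ |\eta|^2=\delta\}.$$

On $W_j$ we have $\Phi\le c-\frac32\delta$. Now shrink $\zeta$ radially, keeping $\eta$ and $u$ fixed, until its squared length is $\min\{|\zeta|^2,\max\{0,|\eta|^2-\delta\}\}$. This does not increase $\Phi$, and it fixes $K^{c-\delta}$ and $W_j$. The points of $\{\Phi\le c-\delta\}$ that move lie in the compact set $|\eta|^2+2|\zeta|^2\le2\delta$, so the deformation extends by the identity. It is a deformation retraction of $\{\Phi\le c-\delta\}$ onto $K^{c-\delta}\cup\bigcup_jW_j$.

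Each $W_j$ retracts by deformation onto a polytope and is contractible. The pair $(W_j,W_j')$ is compact and semialgebraic, hence triangulable. By Lemma 2.4(c) there is a homotopy equivalence $L(S_j)\to W_j'$, and it extends to a map $CL(S_j)\to W_j$. The gluing lemma for homotopy equivalences shows that

$$K^{c-\delta}\cup\bigcup_jCL(S_j)\longrightarrow K^{c+\delta}$$

is a homotopy equivalence. Compose with $\pi$, and use (3.2) at the levels $c\pm\delta$ and the gluing lemma once more. This proves (b). □

The usual exact sequence argument now gives Morse relations.

**Corollary 3.3** *Under the assumptions of Theorem 3.1, let $b_k:=\operatorname{rank}H_k(M)$ and $c_k:=\sum_S\operatorname{rank}\tilde H_{k-1}(L(S))$. Then, for all $k\geq0$,*

$$c_k-c_{k-1}+\dots\pm c_0\ \ge\ b_k-b_{k-1}+\dots\pm b_0,$$

*with equality for large $k$.*

## 4 Local optimal solutions

The same links describe the local minimizers of both problems.

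**Theorem 4.1** *Let the bilevel program be nondegenerate and let (C) hold.*

(a) *The local optimal solutions of (1.2) correspond bijectively, through $\pi$, to the stationary sets with empty link.*

(b) *A point $(w,u)$ is an artificial local minimizer of (1.3) if and only if it has type II, $\lambda=0$, all $\mu_k>0$, $\Lambda^-\neq\emptyset$ and $u\notin\Lambda^-$. In this case the link is*

$$\Lambda^-=\{u'\in\Lambda(w):(w,u')\text{ is not a local minimizer of (1.3)}\}.$$

*Proof* The set $K$ is closed, $u$ is bounded, and $\pi(K)=M$. Hence, as in [7, Theorem 3.2], a point $w\in M$ is locally optimal if and only if $(w,u)$ is a local minimizer for every $u\in\Lambda(w)$. By MPCC-LICQ, local minimizers of (1.3) are stationary.

By Lemma 2.4, a point of type I is a local minimizer exactly when its link is empty, and it is then a strict one. Since $F$ is constant on the convex set $\{w\}\times\Lambda(w)$, strictness forces $\Lambda(w)=\{u\}$. So $w$ is locally optimal.

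Consider the chart at a point $(w,u)$ of type II. If $\lambda>0$, or some $\mu_k<0$, or $u_i=0$ for some $i\in N$, then one component of $\eta$ can be increased with $u$ fixed, and $F$ decreases. Otherwise all nearby points have $u_i>0$, and so $s_i=0$, for every $i\in N$. Then $\eta=0$ near $(w,u)$, which is therefore a local minimizer. Both statements follow. □

At a local minimizer of (1.3) of type II, local optimality for (1.2) is thus decided by at most $p$ linear programs: the values $\min\{u_i:u\in\Lambda(w)\}$, $i\in N$, must all be positive.

*Example 4.2* At the point $(0,1)$ of [7, Example 3.4] we find $\kappa=(1,-1)$. The set $\Lambda^-$ is one endpoint of the multiplier segment. All other multipliers give artificial local minimizers, and the link is contractible.

At the solution of [7, Example 4.1] we find $\kappa=(\frac14,\frac34,-3)$. The last entry belongs to the constraint $z\le1$, whose lower level multiplier never vanishes. So $\Lambda^-=\emptyset$.

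In [7, Example 3.1], only a multiplier in the relative interior of $\Lambda(w)$ detects descent. Theorem 4.1 excludes this behaviour for nondegenerate problems.

For linear problems, artificial minimizers are forced as soon as the landscape is nontrivial.

**Corollary 4.3** *Consider a nondegenerate linear bilevel program with compact $M$. If (1.3) has no artificial local minimizer, then every connected component of $M$ is contractible and contains exactly one local optimal solution.*

*Proof* By Lemma 2.2(a) and (2.1), all stationary points have type II, and $\lambda=0$ by linearity. Lemma 2.3 gives $\Lambda^-\ne\Lambda(w)$. By Theorem 4.1(b), every link must therefore be empty or a point. By Theorems 3.1 and 4.1(a), $M$ is homotopy equivalent to a finite set with one element for each local optimal solution. Each component contains at least one such solution, and the claim follows. □

## 5 Regularity

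The generic validity of MPCC-LICQ for (1.3) and the distinction between $r\ne0$ and $r=0$ are due to Allende and Still [2]. We prove the version needed here, which concerns all stationary points and uses only the perturbations (1.4).

**Theorem 5.1**

(a) *For arbitrary smooth data and almost every $\theta$, the problem with data (1.4) is nondegenerate.*

(b) *Let a problem be nondegenerate and let $\Omega\subset\mathbb R^{n+m}$ be compact. After a perturbation that is sufficiently $C^3$-small on $\Omega$, the conditions of Definition 2.1 hold at all points with $w\in\Omega$.*

(c) *A stationary set of type II at which MPCC-LICQ holds persists under $C^2$-small perturbations, with the same active sets, the same $\lambda$, and a homeomorphic link.*

*Proof* (a) We use the parametric transversality theorem. It says that if a smooth system $H(z,\theta)=0$ has surjective derivative in $(z,\theta)$ at all its solutions, then for almost all $\theta$ its derivative in $z$ is surjective at all solutions. If there are more equations than unknowns $z$, the system is then unsolvable for almost all $\theta$.

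There are finitely many choices of $I$, $A$ and $J\subseteq I\cup\{0\}$, so we fix one. At a fixed $w$, varying $\theta$ varies the values $\nabla F,v_0,\dots,v_p,g,G$ independently. Consider first the system

$$\sum_{i\in J}u_i=1,\qquad\sum_{i\in J}u_iv_i=0,\qquad g_I=0,\qquad G_A=0\tag{5.1}$$

in $w$ and $u_J>0$. Varying $u_J$, then one $v_i$, and then $g$ and $G$ shows that its derivative is surjective. This gives MPCC-LICQ for almost all $\theta$.

For stationary points with $r\ne0$, add the unknowns $\kappa,\mu,r,\sigma$ and the equations

$$r^\top v_i-\sigma=0\quad(i\in J),\qquad\nabla_w\mathcal L=0.\tag{5.2}$$

The system is square. Given $e\in\mathbb R^m$ and numbers $e_i$ $(i\in J)$, put $\bar e:=\sum u_ie_i$ and

$$\dot v_i:=e+\frac{e_i-\bar e}{|r|^2}\,r,\qquad\dot\sigma:=r^\top e-\bar e.$$

Then $\sum u_i\dot v_i=e$ and $r^\top\dot v_i-\dot\sigma=e_i$. We obtain surjectivity for (5.1), (5.2) by varying $u_J$, then $(v_J,\sigma)$, then $(g,G)$, and finally $\nabla F$. For almost all $\theta$ the derivative in the unknowns is therefore nonsingular. Up to order and signs it is the bordered Hessian of $\mathcal L$, so the restricted Hessian is nonsingular.

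Now add one equation $\kappa_i=0$, or $\mu_k=0$, or $r^\top v_i=0$ with $i\notin J$. Surjectivity is retained, since $\kappa_i$, $\mu_k$ or $v_i$ can be varied before $(g,G,\nabla F)$. The system is now overdetermined. Hence generically the required multipliers are nonzero, and the point has type I.

For $r=0$, consider the square system

$$\nabla F+\sum_{i\in I}\kappa_i\nabla g_i+\sum_{k\in A}\mu_k\nabla G_k=0,\qquad g_I=0,\qquad G_A=0\tag{5.3}$$

in $(w,\kappa,\mu)$. The same argument gives a nonsingular restricted Hessian and nonzero multipliers. Next let $B\subseteq\{0,\dots,p\}$ with $|B|<m$, let $i\notin B$, and add

$$v_i=\sum_{j\in B}t_jv_j\tag{5.4}$$

with new unknowns $t_j$. Varying $v_i$ retains surjectivity, and the system is overdetermined. So generically any $m$ or fewer of the vectors $v_0,\dots,v_p$ are linearly independent at each solution of (5.3). Every $u\in\Lambda(w)$ then has at least $m+1$ positive components, and the point has type II.

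(b) Otherwise there are data converging to the given data, and points $(w^\nu,u^\nu)\to(w,u)\in K$ at which a condition fails. For large $\nu$, the active constraints at $(w^\nu,u^\nu)$ are among those at the limit, so MPCC-LICQ holds there. These points must thus be stationary. By MPCC-LICQ the limit is stationary, and the multipliers, extended by zeros, converge to its multipliers.

If the limit has type I, its nonzero multipliers and complementarity force the active constraints to agree for large $\nu$. The conditions of type I then hold by continuity. If the limit has type II, Lemma 2.3 and (2.1) give $r^\nu=0$. The nonzero multipliers force $I$ and $A$ to agree, and the conditions of type II hold by continuity and Lemma 2.3. Both cases are contradictions.

(c) Apply the implicit function theorem to (5.3), and then Lemma 2.3. □

Lower level LICQ is not generic at solutions [7, Example 4.1]. The weaker condition used in [7, Corollary 3.3] is.

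**Theorem 5.2** *For almost every $\theta$, the following holds at each local minimizer $(w,u)$ of (1.3) with $u_0>0$: any $m$ or fewer of the gradients $\nabla_yg_i(w)$, $i\in I$, are linearly independent. In particular, if the perturbed problem satisfies (C) with (C1), then the lower level satisfies CRCQ at every local optimal solution of (1.2).*

*Proof* For type II this was shown with (5.4). A local minimizer of type I is strict, so $\Lambda(w)=\{u\}$. Since $u_0>0$, the vectors $v_i$, $i\in J\setminus\{0\}$, are then independent, because a dependence would give another multiplier. A dependence among at most $m$ active gradients must therefore yield a relation (5.4) with $i\notin J$. Add it to (5.1), (5.2). Varying $v_i$ after $v_J$ retains surjectivity, and the system is overdetermined. So generically no such relation exists.

Every family of active gradients thus has the largest possible rank at $w$, and hence also nearby. This is CRCQ. □

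The theorem does not extend to saddle points, so CRCQ could not have been assumed in Sect. 3.

*Example 5.3* Let $n=m=2$ and

$$F=y_2,\qquad f=y_1+\tfrac12y_2^2,\qquad g_{1,2}=-y_1\pm(x_1y_2+x_2).$$

Normalize the multipliers by $u_0=1$. Near $w=0$, $u_1=u_2=\frac12$, the set $K$ is a surface with coordinates $x_1$ and $t=u_1-u_2$, on which $F=-tx_1$. This is a saddle of type I with link $S^0$. CRCQ fails there, because $\det(v_1,v_2)=2x_1$.

The system $g_1=g_2=\det(v_0,v_1)=\det(v_0,v_2)=0$ has a regular solution at $w=0$. After a small smooth perturbation it still has one, at which CRCQ fails and the multipliers form a segment. The function $F$ is constant along this segment, and its derivative across the segment changes sign. So the saddle stays on the segment.

## 6 Comparison with MPCCs

A *subpolyhedron* of $S^{n-1}$ is the intersection of $S^{n-1}$ with a finite union of polyhedral cones in $\mathbb R^n$. Every finite simplicial complex is homeomorphic to one if $n$ is large enough. Open sets of linear problems are understood in the space of coefficients, with $G$ depending on $x$ only.

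**Theorem 6.1** *Fix the number $n\geq1$ of leader variables.*

(a) *Every link of a nondegenerate problem is homotopy equivalent to a subpolyhedron of $S^{n-1}$.*

(b) *For every subpolyhedron $L$ of $S^{n-1}$ there is, for suitable $m,p,q$, a nonempty open set of linear bilevel programs with the following properties. They are nondegenerate, satisfy (C1), have compact $M$, and have a stationary set of type II with $A=\emptyset$, $\lambda=0$ and link $\Lambda^-$ homotopy equivalent to $L$.*

*Proof* (a) In type I, counting the active constraints gives $\lambda\le n-|I\setminus J|$, so $\lambda+\ell\le n$. In type II, Lemma 2.3 shows that $\Lambda^-$ is a union of proper faces of a polytope of dimension $d=|I|-m$. Hence it is homeomorphic to a subpolyhedron of $S^{d-1}$. Since $\lambda\le n+m-|I|=n-d$, the join (2.2) is homeomorphic to a subpolyhedron of $S^{n-1}$.

(b) Let $P\subset\mathbb R^n$ be a simplicial polytope with $0$ in its interior and with vertices $\nu_1,\dots,\nu_p$, and let $N\subseteq\{1,\dots,p\}$. Put $m:=p-n$, and choose a linear isomorphism $(x,y)\mapsto s(x,y)\in\mathbb R^p$ with $\sum s_i(x,y)\nu_i=x$. Consider

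$$\Psi(x)=\operatorname*{Argmin}_y\Big\{\sum_is_i(x,y):s(x,y)\ge0\Big\},$$

$$\min_{x,y}\Big\{\sum_{i\notin N}s_i(x,y)-\sum_{i\in N}s_i(x,y):\ x\in[-1,1]^n,\ y\in\Psi(x)\Big\}.\tag{6.1}$$

There is a vector $s>0$ with $\sum s_i\nu_i=0$, so Slater's condition holds for every $x$. No $y\ne0$ satisfies both $s(0,y)\ge0$ and $\sum s_i(0,y)\le0$. Both properties persist under small changes of the coefficients. For all nearby linear problems, (C1) therefore holds, and $M$ is closed and lies in a fixed compact set.

At $w=0$ all constraints $g_i=-s_i$ are active, and their gradients form a basis of $\mathbb R^{n+m}$. System (5.3) holds with $\kappa_i=-1$ for $i\in N$ and $\kappa_i=1$ otherwise. Up to normalization, the follower's multipliers are

$$u_0=1,\qquad u_i=1-\nu_i^\top\omega,\qquad\text{where }\nu_i^\top\omega\le1\text{ for all }i.$$

Their nonempty zero sets are exactly the vertex sets of the proper faces of $P$. These have at most $n$ elements, so each multiplier has at least $m+1$ positive components. The spanning property in Lemma 2.3 then gives MPCC-LICQ over $w=0$. We have obtained a stationary set of type II with $A=\emptyset$ and $\lambda=0$. By (2.3),

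$$\Sigma^-\text{ is the complex of proper faces of }P\text{ all of whose vertices lie in }N.\tag{6.2}$$

By Theorem 5.1(a), an arbitrarily small perturbation (1.4) makes (6.1) nondegenerate. By parts (b) and (c) of that theorem, nondegeneracy and the link are retained on an open set of linear problems.

It remains to choose $P$ and $N$. Write $L=\Gamma\cap S^{n-1}$, where $\Gamma$ is a finite union of polyhedral cones. Let $h_1,\dots,h_l$ be linear forms that include the coordinates and all forms defining these cones. The cones over the proper faces of $P_0:=\{x:\sum|h_j(x)|\le1\}$ are the nonzero cells of the hyperplane arrangement $\{h_j=0\}$. Hence $\Gamma\cap\partial P_0$ is a subcomplex of $\partial P_0$, homeomorphic to $L$.

Now treat the proper faces of $P_0$ of positive dimension in order of decreasing dimension. For each, add a vertex slightly beyond its barycenter, on the ray from the origin. Each step is a stellar subdivision of the boundary [8]. The result is a simplicial polytope $P$ whose boundary projects radially onto the barycentric subdivision of $\partial P_0$.

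Put $N:=\{i:\nu_i\in\Gamma\}$. A proper face of $P$ corresponds to a chain of faces of $P_0$. All its vertices lie in $N$ exactly when the largest face of this chain lies in $\Gamma$. By (6.2), $\Sigma^-$ is the barycentric subdivision of $\Gamma\cap\partial P_0$, and so it is homeomorphic to $L$. □

Already for $n=2$ there are infinitely many types: if $L$ consists of $k$ points, we obtain a saddle with $k$ descending valleys which small perturbations do not split.

Call a general smooth MPCC *nondegenerate* if MPCC-LICQ holds everywhere and, at each stationary point, the restricted Hessian is nonsingular and the multipliers of all active inequalities and biactive pairs are nonzero. This is the generic situation for MPCCs [11, 15].

Let such an MPCC have compact feasible set $Y$, objective function $\Phi$ and sublevel sets $Y^a$. The type I case of Lemma 2.4 and the deformations in the proof of Theorem 3.1 apply to $Y$ without change. They give finitely many stationary points, each of which attaches at most one cell.

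**Corollary 6.2** *For each $n\ge5$ there is a nonempty open set of linear bilevel programs, satisfying (C1) and having compact $M$, with the following property. No nondegenerate MPCC with compact feasible set $Y$, in any number of variables, satisfies*

$$H_*(Y^b,Y^a)\cong H_*(M^b,M^a)$$

*for all $a<b$ outside a finite set. In particular, no such MPCC admits a continuous map $\varphi$ of $Y$ onto $M$ with convex fibres and $\Phi=F\circ\varphi$.*

*Proof* The six-vertex triangulation of the real projective plane is a subcomplex of the boundary of the 5-simplex. It therefore gives a subpolyhedron $L$ of $S^4\subseteq S^{n-1}$. Apply Theorem 6.1(b), and let $c$ be the value of the resulting stationary set. By (3.1), $H_2(M^{c+\delta},M^{c-\delta})$ contains $H_1(L)=\mathbb Z/2$ for all small $\delta$.

For small $\delta$, the groups $H_*(Y^{c+\delta},Y^{c-\delta})$ are free, with one generator for each cell attached at level $c$. This proves the first claim. A map $\varphi$ as described would give the excluded isomorphisms by Theorem V. □

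The degeneracy of (1.3) at points of type II thus cannot in general be removed by another reformulation that preserves the topology of the sublevel sets. An approximation can remove it, but possibly only at the price of exponentially many stationary points.

**Corollary 6.3** *For each $k\ge1$ there is a nonempty open set of linear bilevel programs with $n=2k$, $m=4k$ and $p=6k$, each having a stationary value $c$ with the following property for all small $\varepsilon>0$. Let a nondegenerate MPCC admit a homeomorphism $\varphi:Y\to M$ with $|\Phi-F\circ\varphi|\le\varepsilon$. Then it has at least $2^k$ stationary points with values within $3\varepsilon$ of $c$.*

*Proof* In (6.1), let $P$ be the convex hull of $k$ regular hexagons, centered at the origin, in mutually orthogonal planes. Let $N$ contain every second vertex of each hexagon. By (6.2), $\Sigma^-$ is the join of $k$ three-point sets, so $\tilde H_{k-1}(\Sigma^-)$ has rank $2^k$. Pass to an open set of nondegenerate problems as before, and let $c$ be the value of this stationary set.

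Let $c$ be the only stationary value within $4\varepsilon$ of $c$, and identify $Y$ with $M$. Choose $a\in(c-3\varepsilon,c-2\varepsilon)$ and $b\in(c+2\varepsilon,c+3\varepsilon)$ that are not stationary values of $\Phi$. By Theorem 3.1, the inclusions

$$(M^{c+\varepsilon},M^{c-4\varepsilon})\subseteq(Y^b,Y^a)\subseteq(M^{c+4\varepsilon},M^{c-\varepsilon})$$

compose to an isomorphism between $k$th homology groups of rank at least $2^k$. Hence at least $2^k$ cells are attached between $Y^a$ and $Y^b$. □
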